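\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\e}{\mathfrak{e}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\adj}{\mathsf{adj}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbG}{\mathbb{G}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Characterizing Adjusters with a Finite Lottery}
\author{Claude}
\date{Autonomous unpublished manuscript}

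\begin{document}
\maketitle

\begin{abstract}
An e-process can lose its validity when the filtration is enlarged.
Choe and Ramdas proved that an increasing function of the running maximum always restores validity exactly when the function is an \emph{adjuster}, and that three further descriptions of adjusters are equivalent to this one.
We give a short, self-contained proof of their full theorem, including the admissibility criterion.
Sufficiency is a bound on one quantile function, condensed from an argument of Shafer, Shen, Vereshchagin and Vovk.
Necessity comes from the price of a ticket in a lottery with $n$ equally likely outcomes: the mean of its adjusted peak is a Riemann sum for the integral that defines adjusters.
The proof needs no p-processes, no supermartingale domination theorem for e-processes, and no earlier characterization of adjusters or calibrators.
The same lottery shows that a lifting function gains nothing from seeing the current value of the e-process along with its maximum.
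\end{abstract}

\section{Introduction}\label{sec:intro}

Why does a single integral decide whether a function can carry evidence from one filtration to every finer one?
\citet{choe2026} showed that, for an increasing function $\A$, the deciding condition is $\int_1^\infty \A(x)x^{-2}\,dx\le1$.
Their main characterization theorem (their Theorem~3) contains their $\e$-lifting theorem (their Theorem~2) as one implication, and its proof draws on several earlier results.
This paper proves the whole theorem directly, by showing that the integral is the supremum of the expected adjusted maximum over all e-processes.

\subsection{Background: E-processes and adjusters}\label{sec:background}

We work in the setting of \citet{choe2026}.
Time is discrete, and every filtration is trivial at time $0$.
For filtrations $\bbG=(\calG_t)_{t\ge0}$ and $\bbF=(\calF_t)_{t\ge0}$, we write $\bbG\subseteq\bbF$ if $\calG_t\subseteq\calF_t$ for all $t$.
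Stopping times may be infinite, and the value of a process at time $\infty$ is its limit superior.

Given a family $\calP$ of distributions, an \emph{e-process} for $\calP$ in $\bbG$ is a $[0,\infty]$-valued adapted process $(\e_t)$ with $\e_0\le1$ and $\E_P[\e_\tau]\le1$ for all $P\in\calP$ and all $\bbG$-stopping times $\tau$.
A \emph{test (super)martingale} for $P$ is a nonnegative (super)martingale that starts at $1$.
It is an e-process for $\{P\}$ by the optional stopping theorem, which is the only result of martingale theory that we use.

The running maximum and the all-time maximum are
\[
\e_t^*=1\vee\max_{i\le t}\e_i \qquad\text{and}\qquad \e_\infty^*=\sup_t\e_t^*.
\]
The floor at $1$ keeps these in the domain of an adjuster, and it has no effect when $\e_0=1$.
For an increasing (that is, nondecreasing) function $\A:[1,\infty]\to[0,\infty]$, put
\begin{equation}\label{eq:I}
I(\A)=\int_1^\infty\frac{\A(x)}{x^2}\,dx=\int_0^1\A(1/u)\,du.
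\end{equation}
We call $\A$ an \emph{adjuster} if $I(\A)\le1$.
An adjuster $\A$ is \emph{admissible} if the only adjuster $\B$ with $\B\ge\A$ on $[1,\infty]$ is $\A$ itself.
The \emph{adjusted process} is given by $\e_0^\adj=1$ and $\e_t^\adj=\A(\e_t^*)$ for $t\ge1$.

\subsection{A motivating example from a lottery}\label{sec:example}

The following example shows why the maximum has to be adjusted.
It will also show by how much.

\begin{example}[The price of a lottery ticket]\label{ex:lottery}
Under $P$, a winning number $K$ is uniform on $\{1,\dots,n\}$.
Our ticket pays $n$ if $K=1$.
The host goes through the numbers in the order $n,n-1,\dots$ and announces, one per round, whether that number has won.
With $k_t=(n-t)\vee1$, the information after $t$ rounds is $\calG_t=\sigma(K\vee k_t)$, and the fair price of the ticket is
\begin{equation}\label{eq:lottery}
M_t=n\,P(K=1\mid\calG_t)=\frac{n}{k_t}\,\one\{K\le k_t\}.
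\end{equation}
The second equality holds because $\{K\le k_t\}$ is the atom of $\calG_t$ that contains $\{K=1\}$.
By the tower property, $(M_t)$ is a test martingale.
It rises through $n/n,\ n/(n-1),\dots,n/K$, and then falls to zero unless $K=1$.
Hence
\begin{equation}\label{eq:peak}
M_n^*=n/K.
\end{equation}
\end{example}

The mean of the peak price is $1+\frac12+\dots+\frac1n$, so the unadjusted maximum is not valid evidence for $n\ge2$.
Since $K/n$ is uniform on an equally spaced grid, the mean of the \emph{adjusted} peak is a Riemann sum for the last integral in~\eqref{eq:I}.

\subsection{Related work on characterizing adjusters}\label{sec:related}

For test supermartingales, the integral condition and the admissibility criterion are due to \citet[Theorem~4]{shafer2011} and \citet[Theorem~1]{dawid2011a}.
The first of these papers proves sufficiency by calibrating the p-value supplied by the inequality of \citet{ville1939} and then taking conditional expectations.
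Our sufficiency proof is that argument with the intermediate notions removed, and we claim no new idea there.
Adjusters were applied to e-processes by \citet[Section~4.7]{ramdas2022}, and their use across filtrations is due to \citet{choe2026}.
Recent statements of sufficiency appear in \citet[Lemma~6.2]{saha2026} and \citet[Proposition~1]{chugg2026}.
The latter paper and \citet[Proposition~2.9]{deheide2026} also record that an increasing process is valid as soon as its limit has mean at most one, an observation that we use.

For necessity, \citet{shafer2011} use a continuous-time martingale whose maximum has exactly the law of $1/U$, with $U$ uniform.
That martingale is not available for a theorem whose hypotheses concern only discrete time.
\citet{dawid2011a} treat discrete time by contradiction.
They approximate the function by a step function on a geometric grid, fit a coin-tossing game to the grid, and price the game by backward induction.
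\citet{dawid2011b} give another route through the concave ``spines'' of two-variable adjusters.

Example~\ref{ex:lottery} takes the place of these constructions.
It shares the idea of staking all of one's capital in every round with the examples of \citet{shafer2011} and \citet{dawid2011a}.
It is also a finite version of the classical extremal martingale for maximal inequalities \citep{blackwell1963,dubins1978}, and averages over a uniform grid appear in the calibration of permutation p-values \citep[Appendix~B]{fischer2024}.
Our contribution is to observe that this one example, which does not depend on $\A$, proves all four converse implications in a line, so that the theorem can be proved without any of the results on which it has rested.

\paragraph{Paper Outline}
Section~\ref{sec:bounds} states an upper and a lower bound on the adjusted maximum.
Section~\ref{sec:main} derives the characterization from them and then extends it.
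Section~\ref{sec:discussion} compares the proof with earlier ones.
Appendix~\ref{sec:proofs} contains complete proofs.

\section{Bounding the adjusted maximum}\label{sec:bounds}

In this section, $\A:[1,\infty]\to[0,\infty]$ is any increasing function.
No continuity or finiteness is assumed.

\begin{lemma}[Upper bound]\label{lem:upper}
If $(\e_t)$ is an e-process for $\calP$ in some filtration, then $\E_P[\A(\e_\infty^*)]\le I(\A)$ for all $P\in\calP$.
\end{lemma}

The reason is that the upper quantile function of $\e_\infty^*$ lies below the curve $1/u$.
The conclusion mentions no filtration, which is what makes lifting possible.
The lottery shows that the bound cannot be improved.

\begin{lemma}[Lower bound]\label{lem:lower}
The test martingale of Example~\ref{ex:lottery} satisfies
\[
\E_P[\A(M_n^*)]=\frac1n\sum_{k=1}^n\A(n/k)\ \ge\ \int_{1/n}^1\A(1/u)\,du.
\]
\end{lemma}

Both lemmas are proved in Section~\ref{sec:proof_lemmas}.

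\section{Characterizing adjusters via the two bounds}\label{sec:main}

\subsection{The characterization theorem}

We now state the theorem in full.
Conditions (b)--(e) range over all sample spaces, distributions and filtrations.

\begin{theorem}[{\citealp[Theorems~2 and~3]{choe2026}}]\label{thm:main}
For an increasing function $\A:[1,\infty]\to[0,\infty]$, the following five conditions are equivalent.
\begin{enumerate}[(a)]
\item $I(\A)\le1$.
\item Every test supermartingale $(M_t)$ for $P$ in $\bbG$ admits a test supermartingale $(M_t')$ for $P$ in $\bbG$ with $\A(M_t^*)\le M_t'$, $P$-almost surely, for all $t\ge0$.
\item Every e-process $(\e_t)$ for $\calP$ in $\bbG$ admits an e-process $(\e_t')$ for $\calP$ in $\bbG$ with $\A(\e_t^*)\le\e_t'$, $P$-almost surely, for all $t\ge0$ and $P\in\calP$.
\item Whenever $(\e_t)$ is an e-process for $\calP$ in $\bbG$, so is $(\e_t^\adj)$.
\item Whenever $(\e_t)$ is an e-process for $\calP$ in $\bbG$, the process $(\e_t^\adj)$ is an e-process for $\calP$ in every $\bbF\supseteq\bbG$.
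\end{enumerate}
Within the class defined by any of these conditions, $\A$ is admissible exactly when it is right-continuous, $\A(\infty)=\infty$, and $I(\A)=1$.
\end{theorem}

The proof is in Section~\ref{sec:proof_main}.
The equivalence takes two steps:
\begin{itemize}
\item Under (a), the single random variable $Z=\A(\e_\infty^*)$ bounds every $\A(\e_t^*)$, and Lemma~\ref{lem:upper} gives it mean at most one. This yields (b)--(e).
\item Each of (b)--(e), applied to the lottery, gives $\E_P[\A(M_n^*)]\le1$ for all $n$. By Lemma~\ref{lem:lower}, this yields (a).
\end{itemize}
The second step uses very little of (b)--(e).
A function that is not an adjuster already fails on a finite sample space, under the uniform distribution, at a deterministic time.

\subsection{Lifters that also use the current value}

\citet[Section~6.2]{choe2026} leave open whether there are useful lifters of other forms, such as functions of $\e_t$.
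The lottery settles this for all functions of the pair $(\e_t^*,\e_t)$, monotone or not.
This extension plays no part in the proof of Theorem~\ref{thm:main}.

Let $D=\{(m,y):1\le m\le\infty,\ 0\le y\le m\}$.
Call a Borel function $f:D\to[0,\infty]$ a \emph{lifter} if condition (e) holds with $f(\e_t^*,\e_t)$ in place of $\A(\e_t^*)$.

\begin{proposition}[Adjusters dominate two-variable lifters]\label{prop:two}
The function $f$ is a lifter if and only if $\A_f(x)=\sup\{f(m,y):(m,y)\in D,\ m\le x\}$ is an adjuster.
\end{proposition}

The proof is in Section~\ref{sec:proof_two}.
Since $f(\e_t^*,\e_t)\le\A_f(\e_t^*)$, every such lifter can be replaced by an adjuster without loss.
As an illustration, take the two-variable adjusters $f(m,y)=\kappa m^{1-\kappa}+(1-\kappa)m^{-\kappa}y$ of \citet{dawid2011b}, where $0<\kappa<1$.
Then $\A_f(x)=x^{1-\kappa}$ for finite $x$, so $I(\A_f)=1/\kappa>1$.
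None of them is a lifter, in agreement with the simulations of \citet[Appendix~E.2]{choe2026}.

\section{Discussion}\label{sec:discussion}

\paragraph{In what sense is the proof simpler?}
Table~\ref{tab:compare} lists the results that the original proof relies on, together with their replacements.
Some of the saving comes from the order of the implications.
The original proof returns from (c) to (a) by way of (b), and so it needs the theorem that every e-process lies below a test supermartingale.
Applying each condition to the lottery makes that theorem unnecessary.

The shortest proof that we can assemble from earlier work joins the sufficiency argument of \citet{shafer2011} to the necessity argument of \citet{dawid2011a}.
Against that combination, the gain is in necessity.
There is no step function to choose, no game to fit to it, and no backward induction.
What remains is the identity $M_n^*=n/K$ and a Riemann sum.

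\begin{table}[t]
\centering\small
\begin{tabular}{p{0.12\textwidth}p{0.47\textwidth}p{0.30\textwidth}}
\toprule
\bf Step & \bf \citet{choe2026} & \bf This paper\\
\midrule
(a)$\Rightarrow$(e) & Ville's inequality, the lifting lemma for p-processes, and p-to-e calibration \citep[Proposition~2.1]{vovk2021} & A quantile bound\\
(a)$\Rightarrow$(b) & A Stieltjes representation of $\A$ and a mixture of stopped strategies \citep{dawid2011a} & The same bound and a conditional expectation\\
(c)$\Rightarrow$(b) & Supermartingale domination of e-processes \citep[Lemma~6]{ramdas2020} & Not needed\\
(b)$\Rightarrow$(a) & Step-function approximation and backward induction \citep{dawid2011a} & A Riemann sum, which also covers (c), (d) and (e)\\
\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\end{table}

\paragraph{Could one process replace the sequence of lotteries?}
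In discrete time, no e-process attains the bound of Lemma~\ref{lem:upper} for all $\A$.
Such a process would have $P(\e_\infty^*>2)=1/2$, and its value on first exceeding $2$ would then contribute more than one to the stopped mean.
The exact continuous-time example of \citet{shafer2011} therefore has no discrete counterpart.

\paragraph{What about lifters that use the whole path?}
Proposition~\ref{prop:two} does not extend to arbitrary functions of the path.
The process $(\e_{t\wedge1})$ is valid in every finer filtration, but an adjuster that always dominated it would need $\A(x)\ge x$ for all finite $x\ge1$, which forces $I(\A)=\infty$.
We do not characterize this larger class.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Lemmas~\ref{lem:upper} and~\ref{lem:lower}}\label{sec:proof_lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
For $u\in(0,1)$, stopping at $\tau=\inf\{t:\e_t>1/u\}$ gives Ville's bound
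\[
P(\e_\infty^*>1/u)=P(\tau<\infty)\le u\,\E_P[\e_\tau]\le u.
\]
Hence the upper quantile $q(u)=\inf\{x\ge1:P(\e_\infty^*>x)\le u\}$ is at most $1/u$.
Under Lebesgue measure on $(0,1)$, the function $q$ has the law of $\e_\infty^*$, because for $x\ge1$ we have $q(u)>x$ exactly when $u<P(\e_\infty^*>x)$.
Therefore
\[
\E_P[\A(\e_\infty^*)]=\int_0^1\A(q(u))\,du\le\int_0^1\A(1/u)\,du.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
The equality follows from~\eqref{eq:peak}.
For the inequality, integrate $\A(n/k)\ge\A(1/u)$ over $k/n\le u\le(k+1)/n$ and sum over $1\le k<n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof_main}

\paragraph{(a) implies (b)--(e).}
Let $(\e_t)$ be an e-process for $\calP$ in $\bbG$, and put $Z=\A(\e_\infty^*)$.
Then $\A(\e_t^*)\le Z$ for all $t$, and Lemma~\ref{lem:upper} gives $\E_P[Z]\le1$ for all $P\in\calP$.

The process $(\e_t^\adj)$ is adapted to any $\bbF\supseteq\bbG$.
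Since $\calF_0$ is trivial, an $\bbF$-stopping time $\tau$ is either identically $0$, in which case $\e_\tau^\adj=1$, or everywhere positive, in which case $\e_\tau^\adj\le Z$.
This proves (e), and the choice $\bbF=\bbG$ proves (d).
For (c), take $\e'=\e^\adj$; the inequality at time $0$ is $\A(1)\le I(\A)\le1$.
For (b), take $\e=M$ and $\calP=\{P\}$, and set
\[
M_t'=\E_P[Z\mid\calG_t]+1-\E_P[Z].
\]
This is a test martingale.
It bounds $\A(M_t^*)$ almost surely, since $\A(M_t^*)$ is $\calG_t$-measurable and at most $Z$.

\paragraph{Each of (b)--(e) implies (a).}
Apply the condition to the test martingale~\eqref{eq:lottery}.
In every case $\A(M_n^*)$ is bounded by the time-$n$ value of a test supermartingale or an e-process, so its mean is at most one.
By Lemma~\ref{lem:lower}, $\int_{1/n}^1\A(1/u)\,du\le1$ for all $n$.
Letting $n\to\infty$ gives (a).

\paragraph{Admissibility.}
The five conditions define the same class, so they define the same admissible functions.
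Given an adjuster $\A$, let $\A_+(x)=\inf_{y>x}\A(y)$ for finite $x$, and let $\A_+(\infty)=\infty$.
Then $\A_+\ge\A$, with equality outside a countable set.
Thus $\A_++1-I(\A)$ is an adjuster that dominates $\A$, and it equals $\A$ if $\A$ is admissible.
As $\A(1)$ is finite, this forces $I(\A)=1$ and then $\A=\A_+$, which gives the three stated properties.

Conversely, suppose that $\A$ has these properties and that $\B\ge\A$ is an adjuster.
Then $I(\B)=I(\A)=1$, so $\B=\A$ almost everywhere.
For finite $x$, let $y\downarrow x$ through points of agreement to obtain $\B(x)\le\B(y)=\A(y)\to\A(x)$.
Also $\B(\infty)\le\infty=\A(\infty)$.
Hence $\B=\A$. \qed

\subsection{Proof of Proposition~\ref{prop:two}}\label{sec:proof_two}

If $\A_f$ is an adjuster, then $f(\e_t^*,\e_t)\le Z=\A_f(\e_\infty^*)$ for all $t$, and the proof of (e) applies unchanged.

Conversely, let $f$ be a lifter.
Fix $n$, and take the lottery of Example~\ref{ex:lottery}.
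Choose points $(m_1,y_1),\dots,(m_N,y_N)$ of $D$ with $m_1\le\dots\le m_N\le n$.
We build a process that visits these points while staying below the ticket price.

The times $t_i=n-\lfloor n/m_i\rfloor$ are nondecreasing in $i$.
The event $S_i=\{m_i\le n/K\}=\{K\le k_{t_i}\}$ belongs to $\calG_{t_i}$, and $M_{t_i}\ge m_i$ on $S_i$ by~\eqref{eq:lottery}.
Let $\calH_0$ be trivial and $\e_0=1$, and for $1\le i\le N$ set
\[
\calH_{2i-1}=\calH_{2i}=\calG_{t_i},\qquad
\e_{2i-1}=m_i\one_{S_i},\qquad
\e_{2i}=y_i\one_{S_i}.
\]
Keep both the filtration and the process constant after time $2N$.
Then $(\e_t)$ is adapted to $\bbH=(\calH_t)$ and lies below the test martingale $nP(K=1\mid\calH_t)$, so it is an e-process for $\{P\}$ in $\bbH$.
On $S_i$ we have $(\e_{2i}^*,\e_{2i})=(m_i,y_i)$.

Now reveal the winning number at once, by taking $\calF_t=\sigma(K)$ for $t\ge1$.
The first $t\in\{1,\dots,2N\}$ that maximizes $f(\e_t^*,\e_t)$ is an $\bbF$-stopping time.
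Since $f$ is a lifter,
\[
\frac1n\sum_{k=1}^n\max\{f(m_i,y_i):m_i\le n/k\}\le1,
\]
where an empty maximum is $0$.
Adding points to the list cannot decrease any of the $n$ maxima, so they can approach their suprema simultaneously.
It follows that $\frac1n\sum_{k=1}^n\A_f(n/k)\le1$.
Applying Lemma~\ref{lem:lower} to the increasing function $\A_f$ and letting $n\to\infty$ gives $I(\A_f)\le1$. \qed

\end{document}
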